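# Multidimensional scaling: Positive and negative eigenvalues of metric graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling (MDS) builds a Euclidean picture of a metric measure space from the positive eigenvalues of an integral operator, and discards the negative ones. On the geodesic circle the two signs occur equally often. Is this true of other one-dimensional spaces? We prove that on every finite metric graph, with every probability measure, the $k$th positive and negative eigenvalues are $\pm(C_\pm^2+o(1))k^{-2}$. We compute the constants from the graph that joins each point to its antipodes. They agree for all measures exactly when this antipodal graph is bipartite outside a countable set. In general their ratio can be any positive number, and it depends on the arithmetic of the edge lengths. For instance, in one continuous family of spaces with parameter $\alpha$, the sign of $C_+-C_-$ is determined by the denominator of $\alpha$ modulo $4$, and the difference vanishes when $\alpha$ is irrational.

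## Chapter 1. Introduction

Multidimensional scaling (MDS) turns distances into coordinates. Given a metric measure space $(X,d,\mu)$, one double-centers the kernel $-\frac12d^2$ and diagonalizes the resulting operator $T_\mu$. Its positive eigenvalues $\lambda_1^+\ge\lambda_2^+\ge\cdots$ supply the coordinates of the embedding. Its negative eigenvalues $-\lambda_1^-\le-\lambda_2^-\le\cdots$ record the failure of $X$ to be Euclidean, and MDS discards them.

Kassab [10] developed this construction for infinite spaces and computed it for the geodesic circle. There the nonzero eigenvalues are
$$1,\ 1,\ -\tfrac14,\ -\tfrac14,\ \tfrac19,\ \tfrac19,\ -\tfrac1{16},\ -\tfrac1{16},\ \ldots$$
The thesis closes by noting the one-to-one occurrence of the two signs, and by asking about higher-dimensional spheres. We stay in dimension one and ask a different question. If the circle is replaced by an arbitrary network with an arbitrary measure, what proportion of the eigenvalues does MDS keep?

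The answer is governed by pairs of *antipodal* points, meaning points joined by two shortest paths that meet only at their ends. Let $X$ be a metric graph, and let $\rho$ be the density of the absolutely continuous part of $\mu$. Form the matrix $W$, indexed by the points of $X$, whose entry is $2d(x,y)\sqrt{\rho(x)\rho(y)}$ when $x$ and $y$ are antipodal and is zero otherwise. In Theorem 5.2.1 we prove that
$$k^2\lambda_k^\pm\to C_\pm^2,\qquad C_\pm=\frac1\pi\int_X\Big\langle \sqrt{\max(\mp W,0)}\,\delta_x,\delta_x\Big\rangle\,dx,$$
where an unbounded density is handled by truncation. There is no assumption on the edge lengths or on the measure. When the constants are positive, the proportion that MDS keeps, among the eigenvalues of modulus greater than $\varepsilon$, tends to $C_+/(C_++C_-)$ as $\varepsilon\to0$.

On the circle each point has one antipode, and this explains why the two signs are balanced. Theorem 5.3.2 shows that odd cycles of antipodal points are the precise obstruction to balance. They occur already in the complete bipartite graph $K_{3,3}$ with unit edges and uniform measure, where $\lambda_k^+/\lambda_k^-\to 8/9$. Proposition 6.2.2 shows that every proportion in $(0,1)$ is attained.

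Passing repeatedly from a point to an antipode may also generate an infinite orbit. In Theorem 7.1.1 we realize the rotation by $\alpha$ in this way, on a graph whose edge lengths are affine functions of $\alpha$. Positive eigenvalues then predominate if $\alpha$ is rational with denominator $1$ modulo $4$, negative eigenvalues predominate if the denominator is $3$ modulo $4$, and the signs are balanced for all other $\alpha$.

Chapter 2 discusses earlier work. Chapter 3 describes the antipodal pairs of a metric graph, and Chapter 4 collects the operator estimates that we need. The asymptotic formula and the criterion for balance are proved in Chapter 5. Chapter 6 treats examples, and Chapter 7 studies the dependence on edge lengths.

## Chapter 2. Related Work

MDS of metric measure spaces was formulated in [10, 1], and its stability in the Gromov–Wasserstein distance was proved in [12, 13]. The closest result to ours is due to Lim and Mémoli [13, Section 4.4], who show that the MDS operator of a metric graph is trace class. We sharpen summability to exact asymptotics for each sign. Eigenvalues have also been studied for spheres, their products, and projective spaces with the uniform measure [12, 13, 14]. Those computations rely on a transitive symmetry group.

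Kroshnin, Ma and Stepanov [11] study the total numbers of positive and negative eigenvalues, and show that these are the same for all measures of full support. They also show that, for samples from the countable Rado graph, the limiting ratio of the two numbers can depend on the measure. For the vertex sets of trees and unicyclic graphs, the inertia of the squared distance matrix is studied in [2, 9]. These works count eigenvalues without regard to size. To our knowledge, the limits $C_\pm$ have not been considered for metric graphs other than the uniform circle.

Several of our tools come from elsewhere. The comparison of two edges in Lemma 3.2.2 is a weighted form of the Djoković–Winkler relation [7, 16]. Antipodal segments are used in [4] to decide which metric graphs have negative type. The two lemmas of Chapter 4 belong to the method of Birman and Solomyak [3], which is applied to weighted Laplacians on metric graphs in [15]. Systems of partial isometries of intervals are studied in [8]. Lemma 5.1.2 is a Rokhlin-type lemma in the spirit of [5], proved by the standard ball-growing argument. Equation (5.3) is a variant of Coulson's integral formula [6]. We prove each of these statements in the form that we use.

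## Chapter 3. Preliminaries

We fix notation, describe the antipodal pairs, and define the constants that appear in the main theorem.

### 3.1 MDS on Metric Graphs

A *metric graph* $X$ is a finite connected graph whose edges are intervals of positive length, equipped with the shortest-path metric $d$. We write $dx$ for length measure and $|Y|$ for the length of a subset $Y$. Inserting vertices does not change $d$, so in Chapters 3–5 we assume that each edge is shorter than half of every cycle. Two points of one edge are then joined by a unique shortest path, which lies in that edge. A *segment* is an open subinterval of an edge.

Let $\mu$ be a Borel probability measure on $X$, and let $\rho\,dx$ be its absolutely continuous part. Put $K_A=-\frac12d^2$. The *MDS operator* $T_\mu$ is the integral operator on $L^2(X,\mu)$ with kernel
$$K_A(x,y)-\int K_A(x,z)\,\mu(dz)-\int K_A(z,y)\,\mu(dz)+\iint K_A\,d\mu\,d\mu .$$
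We list the positive eigenvalues of $\pm T_\mu$ as $\lambda_1^\pm\ge\lambda_2^\pm\ge\cdots$, with multiplicity, and pad a finite list with zeros. If $\phi_k$ are orthonormal eigenfunctions for the $\lambda_k^+$, the MDS embedding is $f=(\sqrt{\lambda_k^+}\,\phi_k)_{k\ge1}$. Its first $m$ coordinates form the embedding $f_m$ into $\mathbb R^m$. The loss minimized in [10] takes the value
$$\operatorname{Strain}(f_m)=\sum_{k\ge1}(\lambda_k^-)^2+\sum_{k>m}(\lambda_k^+)^2 .$$

A kernel is *degenerate* if it is a finite sum of products $g(x)h(y)$ of bounded Borel functions. Such a kernel defines an operator of finite rank for every finite measure. Double-centering changes $K_A$ by a degenerate kernel.

For an interval $I=(0,L)$, give $H_0^1(I)$ the norm $\|\psi'\|_{L^2}$. Its reproducing kernel is the Dirichlet Green's function
$$G_I(s,t)=\min(s,t)-\frac{st}{L}=-\frac{|s-t|}{2}+\frac{s+t}{2}-\frac{st}{L}.$$
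As an operator on $L^2(I)$, this kernel has eigenvalues $(L/\pi k)^2$ for $k\ge1$.

### 3.2 Antipodal Points

**Definition 3.2.1.** Distinct points $x,y\in X$ are *antipodal*, written $x\sim y$, if they are joined by two shortest paths having only $x$ and $y$ in common. The *antipodal graph* has all points of $X$ as its vertices and the antipodal pairs as its edges.

If $y\sim x$ lies inside an edge, then the routes from $x$ to $y$ through the two ends of that edge are equally long. So each open edge contains at most one antipode of $x$. Hence the antipodal graph has bounded degree, and its components are countable.

**Lemma 3.2.2.** *There are finitely many isometries between segments, $\sigma_j\colon I_j\to I_{\bar j}$ for $1\le j\le p$, with $\sigma_{\bar j}=\sigma_j^{-1}$, such that the following hold.*

*(i) The sets $\{(x,\sigma_jx):x\in I_j\}$ are pairwise disjoint and consist of antipodal pairs. They contain all but finitely many antipodal pairs.*

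*(ii) The distance $d(x,\sigma_jx)$ is a constant $r_j>0$.*

*(iii) The kernel $K_A+G$ is degenerate, where*
$$G(x,y)=\sum_{j=1}^p 2r_j\,G_{I_{\bar j}}(\sigma_jx,y)$$
*and the $j$th term is taken to be zero outside $I_j\times I_{\bar j}$.*

*Proof.* On the product of an edge with itself, $K_A$ is a polynomial and there are no antipodal pairs. The pairs in which $x$ or $y$ is a vertex contribute a degenerate kernel and finitely many antipodal pairs. It remains to consider distinct open edges $e,e'$, with arclength coordinates $s,t$.

A path from $e$ to $e'$ leaves $e$ by one end and enters $e'$ by one end. Hence there are constants $a,a',c,c'$ with
$$d(s,t)=\min\{a+s+t,\ \ a'-s-t,\ \ c+s-t,\ \ c'-s+t\}. \tag{3.1}$$
A term attains the minimum exactly when some shortest path uses the corresponding pair of ends. After reversing $e'$ if necessary, we have $a+a'\ge c+c'$. After translating both coordinates, we have $c=c'=r$ and $a=a'=r+2h$ with $h\ge0$. Thus
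$$d(s,t)=\min\{r+2h-|s+t|,\ \ r-|s-t|\}.$$
Since $|s+t|-|s-t|=2\operatorname{sgn}(st)\min(|s|,|t|)$, the first expression is minimal precisely on the quadrants $[h,\infty)^2$ and $(-\infty,-h]^2$. Regard $e$ and $e'$ as real intervals in these coordinates, and put $I=e\cap e'\cap(-h,h)$. If $I$ is nonempty, we include among the $\sigma_j$ the map $s\mapsto t=s$ from $I\subset e$ to $I\subset e'$, together with its inverse. The corresponding distance is $r$.

Suppose that $(s,t)$ is an antipodal pair. Its two paths use opposite ends of $e$ and opposite ends of $e'$. So either both terms $r\pm(s-t)$ are minimal, which gives $s=t\in[-h,h]$, or both terms $r+2h\pm(s+t)$ are minimal, which gives $s=t=h=0$. Conversely, if $s=t\in I$, then only the two terms $r\pm(s-t)$ are minimal. If the corresponding shortest paths shared an interior point, switching from one to the other at that point would make a third term minimal. Hence the pair is antipodal. There is at most one map for each ordered pair of edges, so (i) and (ii) follow.

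Finally, cut the real line at $\pm h$ and at the ends of $e$ and $e'$, counting the cut points as pieces. On each product of two pieces in $e\times e'$, other than $I\times I$, the function $d$ is affine, so $K_A$ is a polynomial. On $I\times I$ we have
$$K_A=-\tfrac12r^2+r|s-t|-\tfrac12(s-t)^2,$$
so $K_A+2rG_I$ is a polynomial. This proves (iii). ∎

We call the finitely many remaining antipodal pairs *exceptional*. The components containing them form a countable set, which does not affect integrals with respect to $dx$.

### 3.3 The Antipodal Operator

Let $\ell^2(X)$ be the Hilbert space with orthonormal basis $\{\delta_x:x\in X\}$.

**Definition 3.3.1.** For a bounded Borel function $b\ge0$ on $X$, let $W_b$ be the bounded self-adjoint operator on $\ell^2(X)$ with matrix
$$W_b(x,y)=\begin{cases}2d(x,y)\,b(x)b(y)&\text{if }x\sim y,\\0&\text{otherwise.}\end{cases}$$
For continuous $g\colon\mathbb R\to\mathbb R$, and for $g_\pm(t)=\sqrt{\max(\mp t,0)}$, define
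$$\tau_b(g)=\int_X\langle g(W_b)\delta_x,\delta_x\rangle\,dx,\qquad F_\pm(b)=\frac1\pi\,\tau_b(g_\pm).$$

Note the reversal of sign: $F_+$ is computed from the negative spectrum of $W_b$. Note also that $F_\pm(cb)=cF_\pm(b)$ for $c>0$.

For $g(t)=t^m$ the integrand is a sum over closed walks, so it is measurable. Measurability for general $g$ follows by uniform polynomial approximation. For $m\ge1$ we have explicitly
$$\tau_b(t^m)=\sum_{j_1,\dots,j_m}\int_{\{x\,:\,x_m=x\}}\ \prod_{i=1}^m 2r_{j_i}\,b(x_i)^2\,dx,\qquad x_i=\sigma_{j_i}\cdots\sigma_{j_1}x, \tag{3.2}$$
where all the $x_i$ are required to be defined.

**Lemma 3.3.2.** *If $0\le b_n,b\le M$ and $b_n\to b$ in $L^2(dx)$, then $F_\pm(b_n)\to F_\pm(b)$.*

*Proof.* The maps $\sigma_j$ preserve length, so (3.2) gives $\tau_{b_n}(t^m)\to\tau_b(t^m)$ for every $m$. The norms $\|W_{b_n}\|$ are uniformly bounded. The Weierstrass approximation theorem extends the convergence from polynomials to $g_\pm$. ∎

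## Chapter 4. Operator Theory

This chapter contains the estimates that let us perturb an operator without losing its eigenvalue asymptotics.

### 4.1 Asymptotic Coefficients

For a compact self-adjoint operator $S$, let $N_\pm(\varepsilon,S)$ be the number of eigenvalues of $\pm S$ exceeding $\varepsilon$. Put
$$c_\pm(S)=\lim_{\varepsilon\to0}\sqrt\varepsilon\,N_\pm(\varepsilon,S)$$
when this limit exists and is finite. The statement $c_\pm(T_\mu)=C$ is equivalent to $k^2\lambda_k^\pm\to C^2$.

For a compact operator $S$ with singular values $s_k(S)$, put $\Delta_q(S)=\limsup_k k^qs_k(S)$. The inequalities $s_{2k-1}(S+S')\le s_k(S)+s_k(S')$ and $s_{2k-1}(SS')\le s_k(S)s_k(S')$ give
$$\Delta_q(S+S')\le2^q\big(\Delta_q(S)+\Delta_q(S')\big),\qquad \Delta_2(UQV^*)\le4\|Q\|\,\Delta_1(U)\Delta_1(V). \tag{4.1}$$

**Lemma 4.1.1.** *Let $S$ and $S_n$ be compact and self-adjoint. If each $c_\pm(S_n)$ exists and $\Delta_2(S-S_n)\to0$, then $c_\pm(S)$ exists and equals $\lim_n c_\pm(S_n)$.*

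*Proof.* Fix a sign, and let $\overline c$ and $\underline c$ be the upper and lower limits of $\sqrt\varepsilon N_\pm(\varepsilon,S)$. For $0<\theta<1$, the min-max principle gives
$$N_\pm(\varepsilon,S)\le N_\pm((1-\theta)\varepsilon,S_n)+\#\{k:s_k(S-S_n)>\theta\varepsilon\},$$
and the same holds with $S$ and $S_n$ exchanged. With $\eta_n=\Delta_2(S-S_n)$, we obtain
$$\overline c\le\frac{c_\pm(S_n)}{\sqrt{1-\theta}}+\sqrt{\eta_n/\theta},\qquad c_\pm(S_n)\le\frac{\underline c}{\sqrt{1-\theta}}+\sqrt{\eta_n/\theta}.$$
The first inequality shows that $\overline c$ is finite. Letting $n\to\infty$ and then $\theta\to0$ gives $\overline c\le\liminf c_\pm(S_n)\le\limsup c_\pm(S_n)\le\underline c$. ∎

In particular, a perturbation with $\Delta_2=0$, such as one of finite rank, does not change $c_\pm$.

### 4.2 Sobolev Embeddings

**Lemma 4.2.1.** *Let $\nu$ be a finite Borel measure on a bounded open interval $I$, and let $E\colon H_0^1(I)\to L^2(\nu)$ be the natural map. If $\nu$ is concentrated on a finite union $U\subset I$ of open intervals, then $\Delta_1(E)\le2\sqrt{|U|\,\nu(I)}$. If $\nu$ is singular, then $\Delta_1(E)=0$.*

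*Proof.* Suppose that $U$ has $m$ components. Choose at most $2k+2m$ points, including the ends of these components, that cut $U$ into open intervals $J$ with $|J|\le|U|/k$ and $\nu(J)\le\nu(I)/k$. If $\psi$ vanishes at the chosen points, then
$$\int|\psi|^2d\nu\le\sum_J\nu(J)\,|J|\int_J|\psi'|^2\le\frac{|U|\,\nu(I)}{k^2}\,\|\psi\|^2 .$$
Thus $s_{2k+2m+1}(E)\le\sqrt{|U|\nu(I)}/k$, which proves the first claim.

If $\nu$ is singular and $\eta>0$, there is a finite union $U$ of open intervals with $|U|<\eta$ and $\nu(I\setminus U)<\eta$. Write $E=1_UE+1_{I\setminus U}E$. The first claim and (4.1) give $\Delta_1(E)\le4\sqrt{\eta\,\nu(I)}+4\sqrt{\eta|I|}$. Now let $\eta\to0$. ∎

## Chapter 5. MDS of Metric Graphs

We first show that the antipodal graph breaks into finite pieces once a set of small length is removed. On each piece the MDS operator is a tensor product, up to finite rank. This leads to the asymptotic formula, and then to the criterion for balance.

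### 5.1 Towers of Segments

**Definition 5.1.1.** A *tower of width $L$* is a finite family of disjoint segments $J_i$, with isometric parametrizations $\gamma_i\colon(0,L)\to J_i$, having the following property: whenever $\sigma_j$ maps some point of $J_i$ into $J_{i'}$, we have $J_i\subset I_j$ and $\sigma_j\gamma_i=\gamma_{i'}$. A subset of $X$ is *tame* if it is a disjoint union of finitely many towers, and no $\sigma_j$ maps a point of one tower into another.

**Lemma 5.1.2.** *For every $\eta>0$ there is a tame set whose complement has length at most $\eta|X|$.*

*Proof.* In this proof, walks, adjacency and components refer to the graph with edges $\{x,\sigma_jx\}$. Call a set *elementary* if it is a finite union of points and segments.

Place the open edges of $X$ on the real line with disjoint closures. Each $\sigma_j$ extends to an isometry $x\mapsto\pm x+\beta_j$ of $\mathbb R$. Let $\Gamma_R$ be the set of compositions of at most $R$ of these isometries. Its elements have the form $x\mapsto\pm x+\sum n_j\beta_j$ with integers $|n_j|\le R$, so $\#\Gamma_R\le2(2R+1)^p$. Fix $R$ with $(1+\eta)^R>\#\Gamma_R$.

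Cut the edges into segments $P_1,\dots,P_M$ so that no nonidentity element of $\Gamma_{2R}$ maps a point of $P_i$ into $P_i$. For this it suffices to cut at the fixed points of the reflections in $\Gamma_{2R}$, and to make the pieces shorter than all nonzero translations in $\Gamma_{2R}$.

Put $X_1=\bigcup P_i$. Given an elementary set $X_i$, let $B_n$ consist of the points reached from $P_i\cap X_i$ by walks of at most $n$ steps inside $X_i$. These sets are elementary, and $|B_R|\le\#\Gamma_R\,|B_0|$. Hence $|B_{n+1}|\le(1+\eta)|B_n|$ for some $n<R$. For this $n$, set
$$Y_i=B_n,\qquad X_{i+1}=X_i\setminus B_{n+1}.$$
Then $X_{M+1}$ is empty, so $Y=\bigcup Y_i$ satisfies $|X\setminus Y|\le\eta|Y|$. No point of $Y_i$ is adjacent to a point of $X_{i+1}$, so different sets $Y_i$ are not adjacent.

Every point of $Y_i$ is within $R-1$ steps of a point of $P_i$. Two points of $P_i$ that are within $2R$ steps of each other coincide. Therefore adjacent points of $Y_i$ are within $R-1$ steps of the same, unique, point of $P_i$. It follows that all components of the graph induced on $Y$ are finite.

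It remains to arrange $Y$ into towers by deleting finitely many points. Let $Z$ consist of the boundary points of $Y$ and the ends of the $I_j$. Delete from $Y$ each component that contains, or is adjacent to, a point of $Z$. What remains is a finite union $Y'$ of segments.

A maximal segment $J$ of $Y'$ is either contained in $I_j$ or disjoint from it. In the first case $\sigma_jJ$ avoids $Z$, so it is either contained in $Y$ or disjoint from $Y$. If it is contained in $Y$, then it lies in a maximal segment $J'$ of $Y'$, because $Y'$ is a union of components. The same reasoning for $\sigma_j^{-1}$ gives $\sigma_jJ=J'$.

Finally, delete the midpoints of the maximal segments, and group the resulting halves into classes connected by the $\sigma_j$. A composition that carries a half onto itself within its class carries the whole segment onto itself without exchanging the halves. It is therefore the identity. So a parametrization of one half extends consistently to its class, and each class is a tower. ∎

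### 5.2 Eigenvalue Asymptotics

**Theorem 5.2.1.** *Let $X$ be a metric graph, and let $\mu$ be a Borel probability measure on $X$ with absolutely continuous part $\rho\,dx$. Then the limits*
$$C_\pm=\lim_{M\to\infty}F_\pm\big(\min(\sqrt\rho,M)\big)$$
*exist and are finite, and*
$$\lim_{k\to\infty}k^2\lambda_k^\pm=C_\pm^2 .$$
*In particular, $C_\pm=F_\pm(\sqrt\rho)$ when $\rho$ is bounded.*

*Proof. Step 1: removing the singular part.* Let $H=\bigoplus_jH_0^1(I_j)$. Define a bounded self-adjoint operator $Q$ on $H$, and a map $V$ from $H$ to the continuous functions on $X$, by
$$(Q\psi)_j=2r_j\,\psi_{\bar j}\circ\sigma_j,\qquad V\psi=\sum_j\psi_j .$$
Here each $\psi_j$ is extended by zero. Write $V_\mu$ for $V$ regarded as a map into $L^2(\mu)$. Since $G_I$ is the reproducing kernel of $H_0^1(I)$, the operator $V_\mu QV_\mu^*$ has kernel $G$. By Lemma 3.2.2, $T_\mu+V_\mu QV_\mu^*$ has finite rank.

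Decompose $L^2(\mu)$ according to the absolutely continuous and singular parts of $\mu$, and write $V_\mu=V_{ac}+V_s$ accordingly. Lemma 4.2.1 and (4.1) give $\Delta_1(V_{ac})<\infty$ and $\Delta_1(V_s)=0$. Hence
$$\Delta_2(T_\mu+V_{ac}QV_{ac}^*)=0 .$$

For real $b\in L^2(dx)$, let $S_b=-(bV)Q(bV)^*$. This is the operator on $L^2(dx)$ with kernel $-b(x)G(x,y)b(y)$. Multiplication by $\sqrt\rho$ embeds $L^2(\rho\,dx)$ isometrically in $L^2(dx)$, so $-V_{ac}QV_{ac}^*$ and $S_{\sqrt\rho}$ have the same nonzero eigenvalues. By Lemma 4.1.1, it suffices to compute $c_\pm(S_{\sqrt\rho})$.

Lemma 4.2.1, applied to $b^2dx$, bounds $\Delta_1(bV)$ by a constant times $\|b\|_2$. By (4.1), there is a constant $\kappa_X$ depending only on $X$ such that
$$\Delta_2(S_b-S_{b'})\le\kappa_X\,\|b-b'\|_2\,\big(\|b\|_2+\|b'\|_2\big). \tag{5.1}$$

*Step 2: simple weights.* Call $b\ge0$ *simple* if it vanishes outside a tame set and is constant on each segment of each of its towers. Let $J,J'$ be two of these segments, and consider the $j$th term of $G$ on $J\times J'$.

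Suppose that $\sigma_j$ maps no point of $J$ into $J'$. Then $\sigma_j(J\cap I_j)$ and $J'\cap I_{\bar j}$ are disjoint intervals. On their product $G_{I_{\bar j}}$ is a polynomial, so the term is degenerate. Otherwise, $J$ and $J'$ belong to one tower, $\sigma_j$ matches their parametrizations, and $G_{I_{\bar j}}-G_{J'}$ is a polynomial on $J'\times J'$.

Consequently, up to finite rank and a zero summand, $S_b$ is the direct sum over the towers of the operators
$$-W\otimes G_{(0,L)} .$$
Here $L$ is the width of the tower, and $W$ is the matrix with entries $2r_j\,b|_{J_i}\,b|_{J_{i'}}$ when $\sigma_j\gamma_i=\gamma_{i'}$, and with all other entries zero. The eigenvalues of this tensor product are $-w(L/\pi k)^2$, where $w$ is an eigenvalue of $W$ and $k\ge1$. Its counting functions are therefore
$$N_\pm(\varepsilon)=\frac{L}{\pi\sqrt\varepsilon}\operatorname{tr}g_\pm(W)+O(1).$$

On the other hand, for all but finitely many $t\in(0,L)$, the vectors $\delta_{\gamma_i(t)}$ span an invariant subspace on which $W_b$ has matrix $W$. Points outside the tame set contribute nothing to $F_\pm(b)$, since $g_\pm(0)=0$. Thus
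$$c_\pm(S_b)=\sum_{\text{towers}}\frac L\pi\operatorname{tr}g_\pm(W)=F_\pm(b). \tag{5.2}$$

*Step 3: general weights.* Suppose that $0\le b\le M$. Then $b$ is an $L^2$ limit of simple weights bounded by $M$. To see this, first approximate $b$ by a continuous function with values in $[0,M]$. Next choose a tame set with small complement by Lemma 5.1.2, and cut its towers into towers of small width. Replace the function on each segment by one of its values there, and by zero elsewhere.

Now (5.1), (5.2), and Lemmas 4.1.1 and 3.3.2 give $c_\pm(S_b)=F_\pm(b)$. Finally, $\min(\sqrt\rho,M)\to\sqrt\rho$ in $L^2(dx)$. One more application of (5.1) and Lemma 4.1.1 completes the proof. ∎

A tree has no antipodal pairs, so its MDS operator has finite rank by Lemma 3.2.2. For all other graphs we obtain the exact rate at which additional coordinates improve the fit.

**Corollary 5.2.2.** *If $X$ contains a cycle and $\rho>0$ almost everywhere, then $C_+$ and $C_-$ are positive, and*
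$$\operatorname{Strain}(f_m)-\operatorname{Strain}(f)\sim\frac{C_+^4}{3m^3}.$$

*Proof.* A shortest cycle is isometrically embedded, so its opposite points are antipodal and $p\ge1$. Put $b=\sqrt\rho\,1_{\{\rho\le M\}}$. The positive functional $\tau_b$ is integration against a finite measure on $\mathbb R$. By (3.2), its first moment is zero, and its second moment is positive for large $M$. So it charges both open half-lines, and $F_\pm(b)>0$. Since $S_b$ is a compression of $S_{\sqrt\rho}$, we have $C_\pm\ge F_\pm(b)$. The last claim follows by summing $(\lambda_k^+)^2\sim C_+^4k^{-4}$ over $k>m$. ∎

### 5.3 Balance Between the Two Signs

We call $\mu$ *balanced* if $C_+=C_-$. For a Hermitian matrix $W$, put $\Lambda(W)=\sum_w\operatorname{sgn}(w)\sqrt{|w|}$, where $w$ runs over the eigenvalues. By (5.2), a tower contributes $L\Lambda(W)/\pi$ to $F_--F_+$.

Define $\kappa>0$ by $\kappa^{-1}=\int_0^\infty z^{-3/2}\arctan z\,dz$. Rescaling $z$ separately for each eigenvalue gives
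$$\Lambda(W)=\kappa\int_0^\infty z^{-3/2}\arg\det(\mathrm{Id}+izW)\,dz, \tag{5.3}$$
where the argument is the continuous branch $\sum_w\arctan(zw)$.

**Lemma 5.3.1.** *Let $W$ be the adjacency matrix of a cycle of odd length $m$, with positive edge weights. Then $\Lambda(W)$ is nonzero and has sign $(-1)^{(m-1)/2}$.*

*Proof.* Let $w_e$ be the weights. Expanding the determinant over permutations gives
$$\det(\mathrm{Id}+izW)=\sum_{\mathcal M}\prod_{e\in\mathcal M}z^2w_e^2+2(iz)^m\prod_ew_e,$$
where $\mathcal M$ runs over the matchings of the cycle, including the empty one. The real part is positive, so the argument stays in $(-\pi/2,\pi/2)$. For $z>0$ the imaginary part has sign $(-1)^{(m-1)/2}$. Now apply (5.3). ∎

**Theorem 5.3.2.** *For a metric graph $X$, the following are equivalent.*

*(i) Every Borel probability measure on $X$ is balanced.*

*(ii) Every probability measure with a continuous positive density is balanced.*

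*(iii) At most countably many points lie on odd cycles of the antipodal graph.*

*Proof.* Assume (iii). Then the component of almost every point is bipartite. On such a component, $W_b$ is conjugate to $-W_b$ by a diagonal matrix of signs. Hence $g_+(W_b)$ and $g_-(W_b)$ have the same diagonal there. So $F_+(b)=F_-(b)$ for every bounded $b$, which gives (i). Clearly (i) implies (ii).

Suppose that (iii) fails. Let $m$ be the least odd number such that uncountably many points lie on $m$-cycles. There is a word $j_1,\dots,j_m$ for which the points $x_i=\sigma_{j_i}\cdots\sigma_{j_1}x$ form an $m$-cycle, with $x_m=x$, for uncountably many $x$. The composition $\sigma_{j_m}\cdots\sigma_{j_1}$ is an isometry defined on a segment and has more than one fixed point. It is therefore the identity.

Choose such an $x$ whose component contains no exceptional pair, no end of any $I_j$, and no shorter odd cycle. This excludes only countably many points. The cycle through $x$ has no chord, since a chord would create a shorter odd cycle.

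Transport a short segment centered at $x$ around the cycle, obtaining disjoint segments $J_i\ni x_i$. If they are short enough, then $\sigma_j$ can map a point of $J_i$ into $J_{i'}$ only when $\sigma_jx_i=x_{i'}$. In that case the two points are consecutive on the cycle. By Lemma 3.2.2(i), $\sigma_j$ is then the map used for the transport, or its inverse. So the $J_i$ form a tower whose matrix is a weighted $m$-cycle.

Let $b$ be the indicator function of this tower. Lemma 5.3.1 gives $F_+(b)\ne F_-(b)$. By Lemma 3.3.2, the same holds for some continuous positive function $b'$. After rescaling, $(b')^2$ is an unbalanced probability density, so (ii) fails. ∎

## Chapter 6. MDS of the Circle and of Complete Bipartite Graphs

We now evaluate the constants in examples. The operator $W_b$ does not depend on a subdivision of $X$, so we work with the original edges.

### 6.1 Balanced Graphs

On the circle of circumference $2\pi$, the components of the antipodal graph are the pairs $\{\theta,\theta+\pi\}$. Each pair gives a $2\times2$ block with eigenvalues $\pm2\pi\sqrt{\rho(\theta)\rho(\theta+\pi)}$. By Theorem 5.2.1 and monotone convergence, every measure on the circle satisfies
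$$C_+=C_-=\frac1{\sqrt{2\pi}}\int_0^{2\pi}\big(\rho(\theta)\rho(\theta+\pi)\big)^{1/4}\,d\theta .$$
For the uniform measure this equals $1$, in agreement with [10]. The conclusion of [10] also proposes the measure that spreads masses $\frac23$ and $\frac13$ uniformly over two complementary semicircles. For that measure we obtain $\lambda_k^\pm\sim\frac{2\sqrt2}{3}k^{-2}$.

Balance can also hold in graphs with many overlapping cycles. Let $X$ have unit edges, and suppose that its underlying graph is an isometric subgraph of a hypercube, such as a rectangular grid. Orient each edge by the cube coordinate that changes along it. For edges in different coordinate directions we have $a+a'=c+c'$ in (3.1), so they carry at most one antipodal pair. For edges in the same direction, the antipodal pairs satisfy $t=1-s$. Thus the sign of $s-\frac12$ is a proper two-coloring outside a countable set, and every measure on $X$ is balanced.

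### 6.2 Complete Bipartite Graphs

Let $K_{n,n}$ have edges $e_{ij}=u_iv_j$ of lengths $\ell_{ij}$. For use in Chapter 7, we allow $\ell_{11}=1+\eta$ with $0\le\eta<\frac1{10}$, while all other lengths equal $1$. Parametrize $e_{ij}$ by signed distance from its midpoint, increasing towards $v_j$.

**Lemma 6.2.1.** *Let $x\in e_{ij}$ have coordinate $s$ and distance more than $2\eta$ from the vertices. Then $x$ has exactly one antipode on each edge $e_{kl}$ with $k\ne i$ and $l\ne j$, and it has no others. This antipode has coordinate $s+\frac12(\ell_{il}-\ell_{kj})$, and its distance from $x$ lies in $[2,2+\eta/2]$.*

*Proof.* Every cycle has length at least $4$, so antipodal points are at distance at least $2$. All points on closed edges that meet $e_{ij}$ are at distance less than $2$ from $x$. Each remaining edge contains at most one antipode of $x$.

The stated point lies inside $e_{kl}$ and is opposite to $x$ on the cycle $u_iv_ju_kv_l$, which has length at most $4+\eta$. The two halves of this cycle realize two of the terms in (3.1). The other two terms pass from $u_i$ to $u_k$ or from $v_j$ to $v_l$, so they exceed $2+2\eta$. Hence both halves are shortest paths. ∎

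**Proposition 6.2.2.** *For $K_{n,n}$ with unit edges and normalized length measure,*
$$C_+=\frac{4(n-1)^{3/2}}{\pi n},\qquad C_-=\frac{2(n-1)}{\pi}.$$
*Moreover, every number in $(0,\infty)$ equals $C_+/C_-$ for some $n$ and some positive density on $K_{n,n}$ that is constant on each edge.*

*Proof.* Let $A_n$ be the adjacency matrix of the complete graph $K_n$. By Lemma 6.2.1, the $n^2$ points with a given coordinate $s\in(-\frac12,\frac12)$ give the block $\frac4{n^2}A_n\otimes A_n$ of $W_{\sqrt\rho}$. The eigenvalues of $A_n\otimes A_n$ are $(n-1)^2$, $-(n-1)$ and $1$, with multiplicities $1$, $2(n-1)$ and $(n-1)^2$. This gives the two constants, whose ratio is $2\sqrt{n-1}/n$.

For the uniform measure on the matching $e_{11},\dots,e_{nn}$, the nonzero block is a multiple of $A_n$. Its eigenvalues are proportional to $n-1$ once and $-1$ with multiplicity $n-1$, so $C_+/C_-=\sqrt{n-1}$.

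Along convex combinations of these two measures, the ratio is continuous by Lemma 3.3.2 and Corollary 5.2.2. It therefore takes every value strictly between $2\sqrt{n-1}/n$ and $\sqrt{n-1}$ at a positive density. These intervals cover $(0,\infty)$. ∎

For $n=3$ and length measure we get $\lambda_k^+/\lambda_k^-\to8/9$. As $n\to\infty$, the proportion of eigenvalues that MDS keeps for length measure tends to zero.

## Chapter 7. Dependence on the Edge Lengths

Each individual MDS eigenvalue varies continuously with the space [12, 13]. In this chapter we show that the constants $C_\pm$ can detect rational relations among the edge lengths.

### 7.1 A Rotation Made of Antipodes

Fix $0<\alpha<1$. Define an antisymmetric $4\times4$ matrix $(c_{ij})$ by
$$c_{12}=c_{14}=c_{34}=0,\qquad c_{13}=\alpha-1,\qquad c_{24}=\alpha,\qquad c_{23}=1 .$$
Let $X_\alpha$ be $K_{4,4}$ with the following lengths. The matching edges $e_i=u_iv_i$ have lengths
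$$(\ell_1,\ell_2,\ell_3,\ell_4)=(1,\ 1-\alpha,\ \alpha,\ 1),$$
and for $i\ne j$ the edge $u_iv_j$ has length $6-\ell_j+c_{ij}$. Let $\mu_\alpha$ have density $\frac13$ on the matching edges and zero elsewhere. All lengths and masses of edges are affine functions of $\alpha$.

**Theorem 7.1.1.** *If $\alpha$ is irrational, then the constants of $(X_\alpha,\mu_\alpha)$ are*
$$C_+=C_-=\frac{24}{\sqrt\pi\,\Gamma(1/4)^2}.$$
*If $\alpha$ is rational with denominator $q$ in lowest terms, then*
$$C_\pm=\frac1{\pi q}\sum_{k=1}^{3q}g_\pm\Big(8\cos\frac{2\pi k}{3q}\Big).$$
*In this case $C_+>C_-$ if $q\equiv1\pmod4$, $C_+<C_-$ if $q\equiv3\pmod4$, and $C_+=C_-$ if $q$ is even.*

*Proof.* Parametrize $e_i$ by distance from $u_i$, and take $s\in e_i$ and $t\in e_j$ with $i\ne j$. Exactly two paths between these points use just one edge outside the matching. They pass through $u_iv_j$ and $u_jv_i$ respectively, meet only at their ends, and have lengths $6\pm(s+c_{ij}-t)$. Every other path uses at least two edges outside the matching, so it has length at least $8$. Hence the points are antipodal exactly when $t=s+c_{ij}$, and their distance is then $6$. No two points of a single $e_i$ are antipodal.

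The antipodal pairs in the open matching edges are therefore given by the following maps and their inverses:

| From | To | Map |
|---|---|---|
| $(0,1-\alpha)\subset e_1$ | $e_2$ | $s\mapsto s$ |
| $(1-\alpha,1)\subset e_1$ | $e_3$ | $s\mapsto s+\alpha-1$ |
| $e_2$ | $(\alpha,1)\subset e_4$ | $s\mapsto s+\alpha$ |
| $e_3$ | $(0,\alpha)\subset e_4$ | $s\mapsto s$ |
| $e_4$ | $e_1$ | $s\mapsto s$ |

All but finitely many points of the matching have exactly two antipodes in it. The three steps $e_1\to e_2\cup e_3\to e_4\to e_1$ compose to the rotation $s\mapsto s+\alpha\pmod1$. So, outside a countable set, the components of the antipodal graph induced on the matching are two-sided infinite paths if $\alpha$ is irrational, and cycles of length $3q$ otherwise.

Each nonzero entry of $W_{\sqrt\rho}$ equals $2\cdot6\cdot\frac13=4$. The spectral measure at a vertex is thus the distribution of $8\cos\theta$. Here $\theta$ is uniform on the circle for an infinite path, and uniform on the angles $2\pi k/3q$ for a cycle. The matching has total length $3$, which gives the formula in the rational case. In the irrational case it gives
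$$C_\pm=\frac3{2\pi^2}\int_{-\pi/2}^{\pi/2}\sqrt{8\cos\theta}\,d\theta=\frac{24}{\sqrt\pi\,\Gamma(1/4)^2}.$$

If $q$ is even, the cycles are bipartite and $C_+=C_-$. If $q$ is odd, Lemma 5.3.1 shows that $C_--C_+$ has sign $(-1)^{(3q-1)/2}$. ∎

Thus every interval of parameters contains spaces for which MDS keeps more than half, exactly half, and less than half of the eigenvalues.

### 7.2 The Length Measure

The measure $\mu_\alpha$ was chosen to isolate a rotation. Discontinuities also occur for length measure, but only where the edge lengths satisfy a rational relation.

**Proposition 7.2.1.** *Fix a finite connected graph, and regard the constants $C_\pm$ of normalized length measure as functions of the edge lengths.*

*(i) They are continuous at every vector of lengths that are linearly independent over $\mathbb Q$.*

*(ii) For $K_{3,3}$, the function $C_--C_+$ is discontinuous at the vector of unit lengths.*

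*Proof.* The norm of $W_{\sqrt\rho}$ is locally bounded as a function of the lengths. As in Lemma 3.3.2, limits of $C_\pm$ are therefore determined by limits of the moments (3.2).

For (i), let $\ell^0$ be a rationally independent vector. Subdivide each edge into a fixed large number of equal parts, and fix $m$. The ends of the $I_j$, the coefficients of the $\sigma_j$, and the numbers $r_j$ are obtained from the lengths by finitely many rational linear operations and comparisons. The same is true of the domain of each composition in (3.2), and of the decision whether that composition is the identity. If it is not the identity, it has at most one fixed point and contributes nothing.

Distinct rational linear forms take distinct values at $\ell^0$. So each comparison has a constant outcome near $\ell^0$, and the $m$th moment is continuous there.

For (ii), use the lengths of Section 6.2 with $n=3$. By Lemma 6.2.1, passing to an antipode changes the coordinate by $\eta/2$ on the steps $e_{1j}\to e_{k1}$ with $j,k\ne1$, by $-\eta/2$ on the reverse steps, and by zero otherwise. Let $A(\theta)$ be obtained from $A_3\otimes A_3$ by multiplying the entries for these steps by $e^{i\theta}$, and those for their reverses by $e^{-i\theta}$.

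Suppose that $\eta>0$ and that $x$ is at distance more than $(m+2)\eta$ from the vertices. Lemma 6.2.1 then applies at every step of a walk of length $m$ from $x$. The walk closes exactly when it returns to the initial edge with total shift zero. These walks are counted by the corresponding diagonal entry of $\frac1{2\pi}\int_0^{2\pi}A(\theta)^m\,d\theta$. As $\eta\to0$, the length of the excluded set tends to zero and the nonzero entries of $W_{\sqrt\rho}$ tend to $\frac49$. Hence
$$\lim_{\eta\downarrow0}(C_--C_+)=\frac2{3\pi}\cdot\frac1{2\pi}\int_0^{2\pi}\Lambda(A(\theta))\,d\theta,$$
whereas the value at $\eta=0$ is $\frac2{3\pi}\Lambda(A(0))$.

Consider the vectors that are constant on each of the four index classes $\{11\}$, $\{12,13\}$, $\{21,31\}$ and $\{22,23,32,33\}$. They form an invariant subspace of $A(\theta)$, and $A(\theta)=A(0)$ on its orthogonal complement. In the basis of normalized indicator vectors, the restriction is
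$$M(\theta)=\begin{pmatrix}0&0&0&2\\0&0&2e^{i\theta}&\sqrt2\\0&2e^{-i\theta}&0&\sqrt2\\2&\sqrt2&\sqrt2&1\end{pmatrix},$$
and
$$\det(\mathrm{Id}+izM(\theta))=1+12z^2+16z^4+i\big(z+(4-8\cos\theta)z^3\big).$$
The real part is positive and independent of $\theta$. For $z>0$ and $0<\theta<2\pi$, the imaginary part is strictly larger than at $\theta=0$. By (5.3), $\Lambda(A(\theta))>\Lambda(A(0))$ for these $\theta$. So the limit as $\eta\downarrow0$ strictly exceeds the value at $\eta=0$. ∎

## Chapter 8. Conclusion

The leading asymptotics of the MDS spectrum of a metric graph are determined by its weighted antipodal graph. The equal frequency of the two signs on the circle persists for every measure, because there the antipodal graph is a matching. Other graphs can have odd cycles of antipodes, which may favor either sign, and which may appear or disappear under arbitrarily small changes of length.

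Theorem 5.3.2 decides balance for a given metric, but we do not have a purely combinatorial counterpart.

**Question 8.0.1.** Which finite graphs are balanced for all edge lengths and all measures?

The range of ratios in Proposition 6.2.2 was obtained by varying the density.

**Question 8.0.2.** Which values of $C_+/C_-$ occur for normalized length measure?

Finally, our results concern eigenvalues only. For the uniform circle, the embedding itself satisfies $\|f(x)-f(y)\|^2=\pi\,d(x,y)$ [12, 13].

**Question 8.0.3.** On a general metric graph, does the antipodal operator also determine the behavior of $\|f(x)-f(y)\|^2/d(x,y)$ as $y\to x$?
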